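\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\Pac}{\mathcal P_{\mathrm{ac}}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Transport without an Action: Synchronized Cycle-Consistent Rules Are Exactly the $W_p$ Maps, $1<p\le\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether consistency requirements can identify optimal transport when no cost is prescribed. A transport rule assigns a map to each absolutely continuous source and each target, both compactly supported in $\R^d$. We consider rules that are stable, respect subpopulations and isometries, are cycle consistent, and reproduce their own straight-line interpolants. For $d\ge3$, we prove that these are exactly the $W_p$-optimal rules with $1<p\le\infty$. No variational structure, differentiability, or scale invariance is assumed. Equivariance under shifts of the target then singles out the Brenier map. The case $p=\infty$ requires a second theorem, valid in every dimension: an absolutely continuous source and an arbitrary target admit exactly one infinitely cyclically monotone coupling. This settles the uniqueness question left open by Champion, De Pascale, and Juutinen, and shows that the $W_p$-optimal maps converge as $p\to\infty$.
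\end{abstract}

\section{Introduction}

Unpaired samples from two distributions do not reveal which point should be sent where. Cycle consistency \cite{zhu} does not settle the matter, because an invertible transport can be composed with any measure-preserving bijection \cite{moriakov}. The usual remedy is to choose a cost and minimize it. The quadratic cost gives the Brenier map \cite{brenier} and the displacement interpolation of McCann \cite{mccann}.

The CyclOT framework of Xu et al.\ \cite{cyclot} learns a forward and a backward map whose straight-line interpolants are synchronized. It is motivated by the idea that agreement between interpolants can identify optimal transport. In its recovery theorem, however, the selection is made by a quadratic action placed in the objective. For a single pair of distributions, some such input is unavoidable. A small rotation of a ball is invertible and has synchronized, non-crossing interpolants, but it is not optimal.

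A transport method is applied to many pairs of distributions, and its answers can be compared with each other. When run on a subpopulation and its image, it should return the same matching. When run from the source to an intermediate marginal, it should return its own interpolant. We show that requirements of this kind force the method to be optimal transport, and that they determine the action up to one exponent.

\subsection{Our contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A complete classification.} In dimension $d\ge3$, five axioms that mention no cost characterize the $W_p$ maps, $1<p\le\infty$ (Theorem~\ref{thm:main}). Weak continuity in the marginals is the only analytic assumption.
\item \textbf{Uniqueness of the canonical $W_\infty$ map.} The infinitely cyclically monotone coupling is unique whenever the source is absolutely continuous (Theorem~\ref{thm:infty}). The resulting rule satisfies all five axioms, although it minimizes no nontrivial continuous additive cost (Proposition~\ref{prop:nonadd}).
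\item \textbf{Recovery of the Brenier map without an action.} One further axiom, equivariance under shifts of the target, forces $p=2$ (Corollary~\ref{cor:brenier}).
\end{enumerate}

\subsection{Related work}

\paragraph{Selection of Transport Maps.}
De Lara and Ganassali \cite{delara} ask what makes a matching of measures a good one, and compare cyclically monotone, quantile-preserving, and triangular maps. Straightness of a single coupling is known not to imply optimality \cite{liu}. That $W_p$ maps with finite $p>1$ satisfy our axioms is standard. The converse is our subject.

\paragraph{Transport with a Supremal Cost.}
The problem of minimizing the largest displacement usually has many solutions. Champion, De Pascale, and Juutinen \cite{cdj} singled out the infinitely cyclically monotone ones, obtained them as subsequential limits as $p\to\infty$, and proved that they are maps when the source is absolutely continuous. Their uniqueness result concerns the mass sent to atoms of the target. Other costs are treated in \cite{jylha,bdk}. To our knowledge, uniqueness for general targets has remained open. We borrow the use of Lebesgue density points from \cite{cdj} and combine it with Poincar\'e recurrence.

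\paragraph{Axiomatic Characterizations.}
Several steps have precedents in other subjects. Bohnenblust \cite{bohnenblust} characterized $L^p$ norms by a consistency property, and Young \cite{young} derived separable objectives for consistent rationing rules. Our exchange identity (P3) is the quadruple condition used by Debreu \cite{debreu}. Saks and Yu \cite{saks} passed from pairwise to cyclical monotonicity for bilinear costs on convex domains. The category argument in Lemma~\ref{lem:order} follows Fort \cite{fort}. We prove the versions that we need.

\subsection{Organization}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:framework} states the axioms and results. Section~\ref{sec:pairs} extracts the exponent $p$ from two-point comparisons. Section~\ref{sec:global} proves both theorems. Section~\ref{sec:roles} examines the individual axioms. Two preliminary lemmas are proved in the appendix.

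\section{Problem Setup \& Notation}\label{sec:setup}

Let $\cP$ be the set of compactly supported probability measures on $\R^d$, and let $\Pac$ consist of the absolutely continuous ones. Convergence of measures means weak convergence with supports in a common bounded set. A measure \emph{charges} a set if it gives it positive mass. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell^p$ norm of a finite list.

A \emph{cycle} is a sequence of pairs $(x_i,y_i)\in\R^d\times\R^d$ indexed by $i\in\mathbb Z/k$. Its \emph{matched} and \emph{rival} lengths are
\[
a_i:=|x_i-y_i|,\qquad b_i:=|x_i-y_{i+1}|.
\]
For $1\le p\le\infty$, a set is \emph{$p$-cyclically monotone} if $\|a\|_p\le\|b\|_p$ for every cycle in it. A two-element set with this property is a \emph{$p$-monotone pair}.

We use two published results for $\mu\in\Pac$ and $\nu\in\cP$.
\begin{itemize}[leftmargin=*]
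\item For a strictly convex cost $h(x-y)$, exactly one coupling has cyclically monotone support. It is the optimal coupling, and it is induced by a map \cite{gm}. For $h=|\cdot|^p$, $1<p<\infty$, we denote this map by $T^p_{\mu,\nu}$.
\item A coupling with $\infty$-cyclically monotone support minimizes the essential supremum of $|x-y|$ \cite{cdj}. This fact is needed only to interpret our results.
\end{itemize}

\section{Proposed Framework}\label{sec:framework}

\subsection{Transport rules}

A \emph{transport rule} assigns to each $(\mu,\nu)\in\Pac\times\cP$ a Borel map $T_{\mu,\nu}$, defined $\mu$-almost everywhere, that pushes $\mu$ to $\nu$. We call the plans $\pi_{\mu,\nu}:=(\Id,T_{\mu,\nu})_\#\mu$ \emph{selected}. In the following axioms, $T=T_{\mu,\nu}$, and identities hold almost everywhere.

\begin{enumerate}[leftmargin=3em]
\item[(R)] \emph{Restriction.} If $\mu'\in\cP$ and $\mu'\ll\mu$, then $T_{\mu',T_\#\mu'}=T$.
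\item[(S)] \emph{Stability.} If $(\mu_n,\nu_n)\to(\mu,\nu)$ in $\Pac\times\cP$, then $\pi_{\mu_n,\nu_n}\to\pi_{\mu,\nu}$.
\item[(I)] \emph{Isometry equivariance.} $T_{g_\#\mu,g_\#\nu}=g\circ T\circ g^{-1}$ for every isometry $g$ of $\R^d$.
\item[(C)] \emph{Cycle consistency.} If $\nu\in\Pac$, then $T_{\nu,\mu}\circ T=\Id$.
\item[(Y)] \emph{Synchronization.} If $F_t=(1-t)\Id+tT$ with $0<t<1$, then $T_{\mu,(F_t)_\#\mu}=F_t$.
\end{enumerate}

As observed in \cite{cyclot}, (C) makes the forward and backward interpolants share their marginals. Axiom (Y) asks for more: these interpolants must be the maps that the rule itself selects from each endpoint to the shared marginal.

\subsection{Main results}

\begin{theorem}[Uniqueness at $p=\infty$]\label{thm:infty}
Let $d\ge1$, $\mu\in\Pac$, and $\nu\in\cP$. Exactly one coupling of $\mu$ and $\nu$ has $\infty$-cyclically monotone support. It is induced by a map $T^\infty_{\mu,\nu}$, and $T^p_{\mu,\nu}\to T^\infty_{\mu,\nu}$ in $L^2(\mu)$ as $p\to\infty$.
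\end{theorem}

\begin{theorem}[Classification]\label{thm:main}
Let $d\ge3$. A transport rule satisfies \textnormal{(R), (S), (I), (C)}, and \textnormal{(Y)} if and only if there is $p\in(1,\infty]$ such that
\[
T_{\mu,\nu}=T^p_{\mu,\nu}\qquad\text{for all }(\mu,\nu)\in\Pac\times\cP.
\]
The exponent is determined by the rule.
\end{theorem}

\begin{corollary}[Recovery of the Brenier map]\label{cor:brenier}
Let $d\ge3$. The Brenier rule $T^2$ is the only rule that satisfies the five axioms and changes $T$ to $T+v$ whenever the target is translated by $v\in\R^d$.
\end{corollary}

\section{Recovery of the Exponent from Two-Point Comparisons}\label{sec:pairs}

Here and in Section~\ref{sec:cycles}, we fix $d\ge3$ and a rule satisfying the five axioms. The argument has three parts. Cycle consistency reduces a two-point comparison to four lengths. Synchronization makes the comparison convex and homogeneous at small scales. Integration then identifies it.

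\subsection{Coherent sets}

Call points $z_1,\dots,z_k\in\R^d\times\R^d$ \emph{coherent} if, for every $\eps>0$, some selected plan charges all the balls $B(z_i,\eps)$. A set is coherent if all its finite subsets are. In particular, supports of selected plans are coherent. For a finite set $Y\subset\R^d$, a \emph{diagram over $Y$} is a closed coherent set $D\subset\R^d\times Y$ whose cells $D_y:=\{x:(x,y)\in D\}$ cover $\R^d$.

\begin{lemma}[Properties of coherence]\label{lem:coh}\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Coherent $k$-tuples form a closed set. Coherence is preserved by isometries, by the swap $(x,y)\mapsto(y,x)$, and by $(x,y)\mapsto(x,(1-t)x+ty)$ for $0<t<1$.
\item A plan with compact coherent support and absolutely continuous first marginal is selected.
\item Any $k$ sources and $k$ targets, with repetitions allowed, admit a coherent perfect matching.
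\item If $Y$ is finite, every nonempty coherent subset of $\R^d\times Y$ lies in a diagram over $Y$. Distinct cells of a diagram meet in a Lebesgue-null set.
\end{enumerate}
\end{lemma}

Given targets $y\ne y'$, write $x\succeq x'$ if $\{(x,y),(x',y')\}$ is coherent. Write $x\succ x'$ if $x'\succeq x$ fails. By (c), $\succ$ implies $\succeq$. By (a), $\succ$ is an open condition on the configuration $(x,x',y,y')$.

\begin{lemma}[Two-point order]\label{lem:order}
For fixed $y\ne y'$, the relation $\succ$ is transitive. Every configuration with $x\succeq x'$ is a limit of configurations with $x\succ x'$, where all four points may move.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{Reduction to four lengths via cycle consistency}

The \emph{profile} of $x$ is $(|x-y|,|x-y'|)$. If $|y-y'|=\delta$, the profiles of points off the line $yy'$ form the set
\[
H_\delta:=\{(a,b):|a-b|<\delta<a+b\}.
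\]

\begin{lemma}[Only the profiles matter]\label{lem:four}
If $x$ and $x'$ lie off the line $yy'$, then their two profiles determine whether $x\succeq x'$.
\end{lemma}

\begin{proof}
First fix $y,y'$. Two points with the same profile are exchanged by a reflection $g$ fixing $y$ and $y'$. Suppose that $x\succ x'$ but $x'\succeq gx$. By Lemma~\ref{lem:order}, a small perturbation of $(gx,x',y,y')$ makes the second relation strict. Perturb $g$ so that it fixes the new targets, and move $x$ accordingly. The first relation persists, so $x\succ gx$. Applying $g$ gives $gx\succ x$, a contradiction. The same argument, with the targets exchanged, applies to $x'$.

Now consider nondegenerate tetrahedra $xx'yy'$ with the four lengths in the profiles fixed. Their Gram matrices are affine in $(|x-x'|^2,|y-y'|^2)$, so this pair ranges over an open convex set. By the first paragraph and (I), coherence is constant when the second coordinate is fixed. By the swap, it is constant when the first is fixed. It is therefore constant. Finally, since $d\ge3$, every configuration in the statement can be made nondegenerate by rotating $x$ about the line $yy'$.
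\end{proof}

We may thus write $P\succeq P'$ and $P\succ P'$ for profiles in a common $H_\delta$. These relations inherit the following properties.
\begin{enumerate}[leftmargin=3.5em]
\item[(P1)] The relation $\succeq$ is closed and complete. If it holds on a neighborhood of $(P,P')$, then $P\succ P'$.
\item[(P2)] The relation $\succ$ is transitive on each $H_\delta$.
\item[(P3)] $(a,b)\succ(a',b')\iff(a,a')\succ(b,b')\iff(b',a')\succ(b,a)$, and likewise for $\succeq$.
\end{enumerate}
The second assertion in (P1) follows from the density statement in Lemma~\ref{lem:order}. In (P3), the second form comes from the swap and the third from relabeling the two pairs. It helps to regard $(a,b)$ as an oriented interval, whose weight would be $\ell(b)-\ell(a)$ if a cost $\ell(|x-y|)$ existed.

\subsection{Convexity \& homogeneity via synchronization}

Say that $\widetilde P$ \emph{improves} $P=(a,b)$ if it is obtained by lowering $a$, by raising $b$, or, when $a<b$, by adding the same positive number to both.

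\begin{lemma}[Monotonicity and convexity]\label{lem:improve}
Let $P,\widetilde P,Q\in H_\delta$, where $\widetilde P$ improves $P$. Then $P\succ Q$ implies $\widetilde P\succ Q$, and $Q\succ\widetilde P$ implies $Q\succ P$. Moreover, whenever the comparisons are defined,
\begin{equation}\label{eq:sign}
(a,b)\succeq(c,c)\quad\text{and}\quad(c,c)\succeq(b,a)\qquad\text{for }a\le b.
\end{equation}
\end{lemma}

\begin{proof}
The pair $\{(o,y),(o,y')\}$ is coherent for every $o$. By Lemma~\ref{lem:coh}(a), we may move both sources a fraction $s$ of the way toward their targets. Since $o$ is arbitrary,
\begin{equation}\label{eq:push}
z+s(y-y')\succeq z\qquad(z\in\R^d,\ 0<s<1).
\end{equation}
Let $a<b$ and take $\sqrt{b^2-a^2}<|y-y'|<a+b$. Apply \eqref{eq:push} to a point with profile $(b,a)$, with $s=(b^2-a^2)/|y-y'|^2$. This gives $(a,b)\succeq(b,a)$. If $(c,c)\succ(a,b)$, then (P3) gives $(b,a)\succ(c,c)$, and (P2) gives the contradiction $(b,a)\succ(a,b)$. Together with (P3) and closedness, this proves \eqref{eq:sign}. By (P3), it also gives $\widetilde P\succeq P$ for the first two kinds of improvement.

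For the third kind, let $0<\eps<b-a$. Apply \eqref{eq:push} with $s=\eps/(b-a)$ to a point $z$ of profile $(a,b)$, and let the angle $yzy'$ tend to zero. Closedness gives $(a+\eps,b+\eps)\succeq(a,b)$. Larger translations are compositions of these, so it suffices to treat these small ones.

If $P\succ Q$, then $\widetilde P\succeq Q$, since otherwise $P\succ\widetilde P$. This remains true for nearby $P,Q$ with the same increment $\widetilde P-P$, so (P1) gives $\widetilde P\succ Q$. The other implication is proved in the same way.
\end{proof}

We next compare infinitesimal intervals. For $a,b>0$ and $\alpha,\beta\in\R$, write $[a;\alpha]\gg[b;\beta]$ if there is $\eta>0$ such that
\[
(a',a'+\eps\alpha')\succ(b',b'+\eps\beta')
\]
whenever $0<\eps<\eta$ and each primed parameter is within $\eta$ of the unprimed one. Sufficiently short intervals in a compact subset of $(0,\infty)$ lie in a common $H_\delta$. Hence $\gg$ is transitive. It is also open, irreflexive, and invariant under a common positive scaling of $\alpha$ and $\beta$.

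\begin{lemma}[Power law]\label{lem:rate}
One of the following holds for all $a,b,\alpha,\beta>0$:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item for some fixed $p\in[1,\infty)$, $[a;\alpha]\gg[b;\beta]$ if and only if $a^{p-1}\alpha>b^{p-1}\beta$;
\item $[a;\alpha]\gg[b;\beta]$ if and only if $a>b$. In this case, we set $p=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
All parameters in this proof are positive. A superscript $+$ or $-$ denotes an arbitrary strictly larger or smaller value.

\paragraph{Step 1: Independence of scale.}
We claim that
\begin{equation}\label{eq:dich}
[a;\alpha]\not\gg[b;\beta]\quad\Longrightarrow\quad[b^+;\beta^+]\gg[a^-;\alpha^-].
\end{equation}
The hypothesis provides arbitrarily short intervals $I$ near $a$ and $J$ near $b$ with $J\succeq I$ and $|J|/|I|$ near $\beta/\alpha$. Fix such a pair, with $I$ strictly above $a^-$, $J$ strictly below $b^+$, and $|J|/|I|<\beta^+/\alpha^-$.

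Let $J^*,I^*$ be intervals occurring in the definition of $[b^+;\beta^+]\gg[a^-;\alpha^-]$. If $\eta$ is small, there is an integer $n$ with $|J|/|J^*|\le n\le|I|/|I^*|$. Divide $I$ and $J$ into $n$ equal parts, with endpoints $a_j$ and $b_j$. Suppose that $I^*\succ J^*$. Each part of $I$ is higher than $I^*$ and at least as long. Each part of $J$ is lower than $J^*$ and at most as long. Lemma~\ref{lem:improve} therefore gives
\[
(a_{j-1},a_j)\succ(b_{j-1},b_j),\quad\text{that is,}\quad(a_{j-1},b_{j-1})\succ(a_j,b_j),\qquad 1\le j\le n.
\]
The profiles $(a_j,b_j)$ are all near $(a,b)$, so they lie in one $H_\delta$. Thus $(a_0,b_0)\succ(a_n,b_n)$, which by (P3) means $I\succ J$. This is a contradiction. Hence $J^*\succeq I^*$ for all these intervals, and (P1) proves \eqref{eq:dich}.

\paragraph{Step 2: Homogeneity.}
Take orthonormal vectors $e_1,e_2$ and set
\[
x=0,\qquad x'=-\eps(\alpha e_1+\beta e_2),\qquad y=x+ae_1,\qquad y'=x'+be_2.
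\]
By (P3), $x\succeq x'$ is equivalent to
\[
\bigl(a,\ a+\eps\alpha+O(\eps^2)\bigr)\succeq\bigl(b-\eps\beta+O(\eps^2),\ b\bigr).
\]
Stopping the interpolants at time $t\in(0,1)$ preserves coherence and replaces $(a,b)$ by $(ta,tb)$. Thus $[a;\alpha]\gg[b;\beta]$ excludes $[tb;\beta]\gg[ta;\alpha]$. By openness, we may apply this to slightly perturbed parameters $a^-,\alpha^-,b^+,\beta^+$. Then \eqref{eq:dich} gives
\[
[a;\alpha]\gg[b;\beta]\quad\Longrightarrow\quad[ta;\alpha]\gg[tb;\beta].
\]
If the left side fails, \eqref{eq:dich} and this implication give $[tb^+;\beta^+]\gg[ta^-;\alpha^-]$. Openness then shows that the right side fails too. So $\gg$ is invariant under every common dilation of $a$ and $b$.

\paragraph{Step 3: Identification.}
The relation now has the form $(\log(a/b),\log(\alpha/\beta))\in C$, where $C\subset\R^2$ is open, closed under addition, and omits $0$. By \eqref{eq:dich}, $C$ contains the open positive quadrant, and $\xi\notin C$ implies $-\xi\in\overline C$.

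No positive combination of elements of $C$ vanishes. Otherwise openness would provide one with rational coefficients, and clearing denominators would give $0\in C$. By separation, $C\subset\{L>0\}$ for a nonzero linear form $L$. If $\xi\notin C$, then $L(-\xi)\ge0$, so $C=\{L>0\}$. The coefficients of $L$ are nonnegative, and hence proportional to $(p-1,1)$ or to $(1,0)$.
\end{proof}

\begin{proposition}[Two-point optimality]\label{prop:pairs}
For this $p\in[1,\infty]$, every coherent pair is $p$-monotone.
\end{proposition}

\begin{proof}
Lowering $\beta$ preserves $[a;\alpha]\gg[b;\beta]$ by Lemma~\ref{lem:improve}. By (P3), this relation is equivalent to $[b;-\beta]\gg[a;-\alpha]$. Consequently, it holds for real $\alpha,\beta$ whenever
\[
a^{p-1}\alpha>b^{p-1}\beta\quad(p<\infty),\qquad\qquad a<b\text{ and }\beta<0\quad(p=\infty).
\]
Suppose a $C^1$ path $P(t)=(a(t),b(t))$ in $H_\delta$ satisfies $[a;\dot a]\gg[b;\dot b]$ throughout $[0,1]$. By (P3), $P(t)\succ P(t')$ for $t<t'$ near any given time. Compactness and (P2) give $P(0)\succ P(1)$.

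Let $P=(a,b)$ and $P'=(a',b')$ lie in $H_\delta$. We claim that
\begin{equation}\label{eq:pair}
\|(a,b')\|_p<\|(b,a')\|_p\quad\Longrightarrow\quad P\succeq P'.
\end{equation}
For $p<\infty$, the set $H_\delta$ is convex in the coordinates $(a^p,b^p)$, because $s^{1/p}$ and $(s^{1/p}+\delta)^p$ are concave in $s$. The segment from $P$ to $P'$ in these coordinates is a path of the required kind.

For $p=\infty$, (P3) allows us to assume $b>\max(a,b')$. If $a'<b'$, use the ordinary segment from $P$ to $P'$. If $a'\ge b'$, take $c$ slightly below $b$. Then $P\succ(a,c)$, so $P\succ(c,c)$ by Lemma~\ref{lem:improve}. The relation $P'\succ P$ would give $P'\succ(c,c)$, contrary to \eqref{eq:sign}. This proves \eqref{eq:pair}.

A coherent pair violating $p$-monotonicity could be perturbed, by Lemma~\ref{lem:order}, to a violating pair with $x\succ x'$ and both sources off the line $yy'$. But \eqref{eq:pair} would then give $x'\succeq x$.
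\end{proof}

\section{Global Recovery of the $W_p$ Maps}\label{sec:global}

\subsection{From pairs to cycles}\label{sec:cycles}

Pairwise monotonicity does not imply optimality for a single map. For a rule, we can deform a hypothetical violation through coherent configurations until it becomes impossible.

\begin{proposition}[Cyclical monotonicity]\label{prop:cycles}
Let $p\in[1,\infty]$. If all coherent pairs are $p$-monotone, then all coherent sets are $p$-cyclically monotone.
\end{proposition}

\begin{proof}
Call a coherent cycle \emph{bad} if $\|a\|_p>\|b\|_p$. Suppose that one exists, and let $k\ge3$ be the least possible length.

\paragraph{Step 1: A shortest bad cycle has no chord.}
Suppose that a bad $k$-cycle remains coherent after adding $(x_i,y_j)$, where $j\ne i,i+1$. Put $e=|x_i-y_j|$. The cycles
\[
(x_j,y_j),\dots,(x_i,y_i)\qquad\text{and}\qquad(x_i,y_j),(x_{i+1},y_{i+1}),\dots,(x_{j-1},y_{j-1})
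\]
are shorter, so neither is bad. Splitting $a=(a',a'')$ and $b=(b',b'')$ accordingly, we have $\|a'\|_p\le\|(b',e)\|_p$ and $\|(e,a'')\|_p\le\|b''\|_p$. Therefore
\[
\|a\|_p\le\|(b',e,a'')\|_p\le\|b\|_p,
\]
a contradiction. In particular, the $y_i$ are distinct, and by the swap so are the $x_i$.

\paragraph{Step 2: Sliding a vertex.}
View the cycle as the closed polygon $y_1x_1y_2x_2\cdots y_kx_k$. Each vertex $z$ has a matched neighbor $m$ and a rival neighbor $r\ne m$. Let $\gamma$ be a continuous path starting at $z$. Assume that, for every $s>0$, replacing $z$ by $\gamma(s)$ preserves $\|a\|_p>\|b\|_p$, and that
\begin{equation}\label{eq:slide}
\bigl\|(|z-m|,|\gamma(s)-r|)\bigr\|_p>\bigl\|(|z-r|,|\gamma(s)-m|)\bigr\|_p.
\end{equation}
We claim that each replacement is coherent, and hence bad.

By the swap, we may take $z=x_i$. Extend the cycle to a diagram $D$ over $\{y_1,\dots,y_k\}$. By \eqref{eq:slide} and pairwise monotonicity, $\gamma(s)\notin D_{y_{i+1}}$ for $s>0$. Whenever $\gamma(s)\in D_{y_i}$, Step~1 shows that $\gamma(s)$ avoids the closed cells $D_{y_j}$ with $j\ne i,i+1$. The path therefore stays in $D_{y_i}$ slightly beyond time $s$. Since this cell is closed, the path never leaves it.

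For $p<\infty$, put $\phi=|\cdot-r|^p-|\cdot-m|^p$, so that \eqref{eq:slide} reads $\phi(\gamma(s))>\phi(z)$. Assume that $p>1$, or that $p=1$ and $|\phi(z)|<|m-r|$. Along each line with direction $m-r$, the function $\phi$ is nondecreasing and takes the value $\phi(z)$ exactly once. The level set of $z$ is thus a continuous graph over $(m-r)^\perp$. Given a path $\gamma_0$ from $z$ in this graph, apply the claim to $\gamma_0(s)+\eps s(m-r)$ and let $\eps\downarrow0$. We conclude that \emph{$z$ may be replaced by any point of its level set}. This preserves the excess $\sum a_i^p-\sum b_i^p$.

\paragraph{Step 3: The case $1<p<\infty$.}
Take a selected plan charging small balls around the $k$ pairs. Approximate its target by a finitely supported measure with no three atoms collinear. By (S), we obtain a bad $k$-cycle with $y_1,y_2,y_3$ not collinear. Choose a unit vector $e\perp y_1-y_2$ with $\langle e,y_3-y_1\rangle>0$. Slide $x_1$ to infinity in its level set, above the ray $\R_+e$. As $|x|\to\infty$,
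\[
|x-y_1|^p-|x-y_j|^p=p|x|^{p-1}\bigl(\langle x/|x|,y_j-y_1\rangle+o(1)\bigr).
\]
For $j=2$, the left side is constant, so $x_1/|x_1|\to e$. For $j=3$, it then tends to $+\infty$. This contradicts the monotonicity of $\{(x_1,y_1),(x_3,y_3)\}$.

\paragraph{Step 4: The case $p=1$.}
Among bad $k$-cycles with the same excess as a given one, choose one of least perimeter. It exists by closedness and translation invariance.

No vertex has $\phi(z)=|m-r|$. For $z=x_i$, this equality would give $|x_{i-1}-y_{i+1}|\le b_{i-1}+b_i-a_i$, and deleting the $i$th pair would leave a shorter bad cycle. In particular, no matched edge has length zero.

Every vertex is collinear with its neighbors. This is immediate if $\phi(z)=-|m-r|$. Otherwise its level set meets the segment $(m,r)$, and minimality of the perimeter places $z$ there. If a rival edge has length $b_i=0$, monotonicity gives $a_i+a_{i+1}\le|x_{i+1}-y_i|$, so the two adjacent edges are collinear as well. The whole polygon therefore lies on a line.

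On a line, pairwise monotonicity prevents oppositely directed matched segments from overlapping. There is thus a $1$-Lipschitz function $u$ with $u(y_i)-u(x_i)=a_i$ for all $i$. Then $\sum a_i=\sum(u(y_{i+1})-u(x_i))\le\sum b_i$, a contradiction.

\paragraph{Step 5: The case $p=\infty$.}
Label the cycle so that $L:=a_1=\max a_i>\max b_i$. The ray $\gamma(s)=z+s(m-r)$ always satisfies \eqref{eq:slide}. Indeed, if $|\gamma(s)-m|\ge|\gamma(s)-r|$, then $|z-m|$ exceeds both $|z-r|$ and $|\gamma(s)-m|$. In the remaining case, it suffices to note that either $|z-m|>|z-r|$ or $|\gamma(s)-r|>|z-r|$.

Sliding $x_i$ slightly along this ray shortens any other matched edge of length $L$. We may therefore choose $\lambda\in(L/2,L)$ at least as large as every edge other than $a_1$.

Any vertex $z\ne x_1,y_1$ of the polygon can now be replaced by any $z'$ with
\[
|z'-m|=|z'-r|=\lambda.
\]
To see this, take $\lambda'\in(\lambda,L)$ and follow the ray until $|\gamma-r|=\lambda'$. This point lies in the connected spherical cap $\{w:|w-r|=\lambda'>|w-m|\}$. All points of the cap satisfy \eqref{eq:slide}, and the rival edge stays shorter than $L$. By Step~2, we can reach the whole cap. The points $z'+s(m-r)$ lie in such caps for small $s>0$, so closedness gives $z'$.

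Apply this operation to $x_2,\dots,x_k$ and then to $y_2$. The path $x_1y_2x_2\cdots x_ky_1$ now has $n=2k-1\ge5$ edge vectors with
\[
|v_j|=\lambda,\qquad|v_1+\dots+v_n|=L.
\]
Let $\mathcal V$ be the compact set of such tuples arising from bad cycles. The operation replaces two consecutive vectors by any two vectors of length $\lambda$ with the same sum. It includes transposition, so $\mathcal V$ is invariant under permutations, and the operation applies to any two vectors. No two vectors are opposite. Otherwise we could arrange $|y_3-x_1|=|v_1+v_2+v_3|=\lambda<L$, and deleting $(x_2,y_2)$ would leave a bad cycle.

Choose a tuple maximizing $|v_1-v_2|$. The maximum is positive because $n\lambda>L$, so $v_1,v_2$ span a plane $\Pi$. Let $j\ge3$ and $v_j\ne v_2$. Operating on $v_2,v_j$ moves $v_2$ over the sphere
\[
\bigl\{\tfrac12(v_2+v_j)+\xi:\ \xi\perp v_2+v_j,\ |\xi|=\tfrac12|v_2-v_j|\bigr\}.
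\]
Since $v_2$ minimizes $\langle v_1,\cdot\rangle$ on this sphere, $v_1\in\operatorname{span}(v_2,v_j)$, and hence $v_j\in\Pi$. Thus every maximizing tuple is planar. If two of $v_3,\dots,v_n$ differed, operating on them with $\xi\perp\Pi$ would produce a nonplanar maximizer. Therefore $v_3=\dots=v_n=:v$.

Write $\langle v_1,v_2\rangle=c\lambda^2$. Maximality and the Cauchy--Schwarz inequality give
\[
\langle v_1+v_2,v\rangle\ge\lambda^2\max\{2c,-\sqrt{2+2c}\}\ge-\lambda^2.
\]
Consequently, $L\ge\langle\sum_jv_j,v\rangle/\lambda\ge(n-3)\lambda\ge2\lambda>L$, a contradiction.
\end{proof}

\subsection{Uniqueness of the $W_\infty$ map}

The usual uniqueness proof averages two optimal plans. We cannot use it directly, because averaging need not preserve $\infty$-cyclical monotonicity. Instead, we alternate between the two plans and locate a bottleneck on the resulting recurrent path.

\begin{proof}[Proof of Theorem~\ref{thm:infty}]
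Every limit point of $(\Id,T^p_{\mu,\nu})_\#\mu$ as $p\to\infty$ has $\infty$-cyclically monotone support, by passage to the limit in each cycle inequality. This gives existence. Let $\pi,\pi'$ be two such couplings, possibly equal, with supports $G,G'$.

\paragraph{Step 1: Barriers.}
For $\lambda>0$ and $w\in\R^d$, consider chains $(x^1,y^1),\dots,(x^k,y^k)\in G$ with $|x^j-y^{j+1}|<\lambda$ for all $j$, where $y^{k+1}:=w$. Let $K=K_\lambda(w)$ be the closure of the set consisting of $w$ and the initial targets $y^1$ of these chains. Define $K'_\lambda(w)$ in the same way from $G'$. We have:
\begin{enumerate}[leftmargin=3.5em]
\item[(K1)] If $(x,y)\in G$ and $\dist(x,K)<\lambda$, then $y\in K$.
\item[(K2)] If $(x,w)\in G$ and $|x-w|=\lambda$, then $\dist(x,K)\ge\lambda$.
\item[(K3)] For $x$ outside a null set $N$ independent of $\lambda$ and $w$, the condition $\dist(x,K)\le\lambda$ suffices in (K1).
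\end{enumerate}
For (K1), prepend $(x,y)$ to a chain. If (K2) failed, then $(x,w)$ would close a chain into a cycle whose rival lengths are all below $\lambda$.

For (K3), consider the compact sets $X_V=\{x:(x,y)\in G\text{ for some }y\in V\}$, where $V$ is a closed rational ball. Let $N$ contain, for each $V$, the points of $X_V$ that are not its density points. Let $(x,y)\in G$, $x\notin N$, and $|x-v|\le\lambda$ with $v\in K$. The open ball $B(v,\lambda)$ has positive density at $x$, so it meets $X_V$ whenever $y\in V$. By (K1), $K$ meets every such $V$, and hence $y\in K$.

Enlarge $N$ so that the same three statements hold for $G'$ and $K'$.

\paragraph{Step 2: Bottlenecks occupy a null set.}
Let $(x,y)\in G$ and $(x,y')\in G'$ with $y\ne y'$, and put $m=\max(|x-y|,|x-y'|)$. Call $(x,y,y')$ a \emph{bottleneck} if, for all $\lambda\ge m$ and all $w$,
\[
y\in K_\lambda(w)\Rightarrow y'\in K_\lambda(w),\qquad y'\in K'_\lambda(w)\Rightarrow y\in K'_\lambda(w).
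\]
A bottleneck has $|x-y|=|x-y'|=m$. Indeed, if $|x-y|=m$, then $y'\in K_m(y)$, and (K2) gives $|x-y'|\ge m$. The other case is symmetric.

Two bottlenecks $(x,y,y')$ and $(\bar x,\bar y,\bar y')$ cannot satisfy both
\begin{equation}\label{eq:two}
\dist(x,\{\bar y,\bar y'\})<\bar m\qquad\text{and}\qquad\dist(\bar x,\{y,y'\})<m.
\end{equation}
By symmetry, assume $m\le\bar m$. The set $K=K_{\bar m}(\bar y)$ contains $\bar y$ and $\bar y'$. The first inequality and (K1) give $y\in K$, and then $y'\in K$. Now (K2) contradicts the second inequality.

Fix a bottleneck and set $e=(y-y')/|y-y'|$. Since its two lengths agree, $\langle e,y-x\rangle$ and $\langle e,x-y'\rangle$ are positive. Take any two bottlenecks in a small neighborhood of the fixed one, and suppose that $u=x-\bar x\ne0$ has direction close to $e$. Then
\[
|x-\bar y|^2-\bar m^2=|u|^2-2\langle u,\bar y-\bar x\rangle<0,\qquad
|\bar x-y'|^2-m^2=|u|^2-2\langle u,x-y'\rangle<0,
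\]
which gives the impossible pair \eqref{eq:two}. The sources of bottlenecks in this neighborhood therefore have no differences in an open cone around $e$. Their closure meets each line parallel to $e$ at most once, so it is null. Countably many such neighborhoods cover all bottlenecks. Enlarge $N$ to contain all their sources.

\paragraph{Step 3: Recurrence produces a bottleneck.}
Construct a stationary two-sided Markov chain $\dots,y_i,x_i,y_{i+1},\dots$ by drawing $x_i$ given $y_i$ from $\pi$, and $y_{i+1}$ given $x_i$ from $\pi'$. Almost surely, for all $i$,
\[
(x_i,y_i)\in G,\qquad(x_i,y_{i+1})\in G',\qquad x_i\notin N.
\]
By Poincar\'e recurrence, almost surely each $\xi_i:=(x_i,y_i,y_{i+1})$ is also a cluster point of $(\xi_n)$ in both time directions. Fix a realization with these properties.

Set $m_i=0$ if $y_i=y_{i+1}$, and $m_i=\max(|x_i-y_i|,|x_i-y_{i+1}|)$ otherwise. Write $K=K_\lambda(w)$ and $K'=K'_\lambda(w)$. By (K3), whenever $m_i\le\lambda$,
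\begin{equation}\label{eq:prop}
y_{i+1}\in K\Rightarrow y_i\in K,\qquad y_i\in K'\Rightarrow y_{i+1}\in K'.
\end{equation}
Suppose that some $m_j>0$. We find an index $i$ for which $\xi_i$ is a bottleneck, contradicting $x_i\notin N$.

First assume that $\sup_nm_n$ is attained at $i$, and let $\lambda\ge m_i$. If $y_i\in K$, then all earlier targets lie in $K$ by \eqref{eq:prop}. They accumulate at $y_{i+1}$, so $y_{i+1}\in K$. The implication for $K'$ follows in the same way from the later targets.

Otherwise, recurrence provides $l>j$ with $m_l>m_j$. Choose $0<2\delta<m_l-m_j$ and $n>l$ such that each of the three points of $\xi_n$ is within $\delta$ of the corresponding point of $\xi_j$. Let $i$ maximize $m_i$ on $[j,n]$. Then $j<i<n$. For $\lambda\ge m_i$, both $|x_n-y_{j+1}|$ and $|x_j-y_n|$ are at most $m_j+\delta<\lambda$. Thus
\begin{align*}
y_i\in K&\ \Rightarrow\ y_{j+1}\in K\ \Rightarrow\ y_n\in K\ \Rightarrow\ y_{i+1}\in K,\\
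y_{i+1}\in K'&\ \Rightarrow\ y_n\in K'\ \Rightarrow\ y_{j+1}\in K'\ \Rightarrow\ y_i\in K'.
\end{align*}
The middle implications use (K1), and the others use \eqref{eq:prop}. Again $\xi_i$ is a bottleneck.

\paragraph{Step 4: Conclusion.}
We have shown that $y_0=y_1$ almost surely. These variables are conditionally independent given $x_0$, so their conditional laws are the same Dirac mass. Hence $\pi=\pi'$, and this plan is induced by a map $T^\infty$. Uniqueness of the limit point gives $(\Id,T^p)_\#\mu\to(\Id,T^\infty)_\#\mu$. For every continuous $h$, it follows that $\|T^p-h\|_{L^2(\mu)}\to\|T^\infty-h\|_{L^2(\mu)}$. Approximating $T^\infty$ by $h$ proves convergence in $L^2(\mu)$.
\end{proof}

\subsection{Completion of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} For $1<p\le\infty$, the plan of $T^p_{\mu,\nu}$ is the only coupling with $p$-cyclically monotone support. This property passes to subsets, weak limits, isometric images, and swaps. That gives (R), (S), (I), and (C). For (Y), put $y_i^t=(1-t)x_i+ty_i$ along a cycle in the support. The triangle inequality gives
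\[
\bigl\|(|x_i-y^t_{i+1}|)_i\bigr\|_p\ge\|b\|_p-(1-t)\|a\|_p\ge t\|a\|_p=\bigl\|(|x_i-y_i^t|)_i\bigr\|_p.
\]

\emph{Necessity.} By Propositions~\ref{prop:pairs} and~\ref{prop:cycles}, all coherent sets are $p$-cyclically monotone for some $p\in[1,\infty]$. If $p>1$, uniqueness identifies the rule with $T^p$.

Suppose that $p=1$. Take finitely many pairs $(x_i,x_i+h_ie_1)$, with $h_i\in\{1,2\}$, on distinct lines parallel to $e_1$. Since $|y-x|\ge\langle y-x,e_1\rangle$, every other matching of these points has strictly greater total length, and so is not $1$-cyclically monotone. By Lemma~\ref{lem:coh}(c), the given matching is coherent. By closedness, so is
\[
\{(x,x+he_1):x\in[0,1]^d,\ h\in\{1,2\}\}.
\]
This set supports a plan with uniform first marginal that is not induced by a map, contrary to Lemma~\ref{lem:coh}(b).

\emph{The exponent.} For $0<c\le2$ and $s>0$, there is a pair with matched lengths $(s,s)$ and rival lengths $(0,cs)$. Under $T^p$, it is coherent if $c>2^{1/p}$ and not coherent if $c<2^{1/p}$. This threshold determines $p$.
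\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:brenier}]
The Brenier rule has the additional property. Conversely, this property lets us translate both targets of a coherent pair until their midpoint is the midpoint of the sources. With $u=x-x'$ and $w=y-y'$, both matched lengths are then $|u-w|/2$, and both rival lengths are $|u+w|/2$. Proposition~\ref{prop:pairs} gives $\langle u,w\rangle\ge0$. The original pair is therefore $2$-monotone, and Proposition~\ref{prop:cycles} applies with $p=2$.
\end{proof}

\section{Structural Roles of Synchronization, Symmetry, \& Restriction}\label{sec:roles}

\subsection{Removing individual axioms}

Each of the following rules satisfies four of the axioms and is not a $W_p$ rule.
\begin{itemize}[leftmargin=*]
\item \emph{Without synchronization.} Use the cost $|x-y|^2+|x-y|^4$. The threshold for $c$ in the proof of Theorem~\ref{thm:main} then depends on $s$.
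\item \emph{Without isometry equivariance.} Use $|A(x-y)|^2$, where $A$ is positive definite and not scalar. This rule commutes with target shifts but differs from $T^2$.
\item \emph{Without restriction.} Translate the target to have the mean of the source, apply $T^4$, and translate back. This rule also commutes with target shifts. To see that it differs from $T^2$, place a pair on which $T^4\ne T^2$ far from the origin, and symmetrize both measures under $x\mapsto-x$.
\end{itemize}
We have not determined whether (C) follows from the other axioms, or whether Theorem~\ref{thm:main} holds for $d=2$.

\subsection{Consistency does not imply an additive cost}

\begin{proposition}\label{prop:nonadd}
Let $d\ge3$ and let $c$ be continuous. If every $T^\infty_{\mu,\nu}$ minimizes $\int c\,d\pi$ among couplings, then $c(x,y)=u(x)+v(y)$, so that every coupling is a minimizer.
\end{proposition}

\begin{proof}
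Fix $y\ne y'$ and put $\psi=c(\cdot,y)-c(\cdot,y')$. Optimality and continuity show that $x\succeq x'$ implies $\psi(x)\le\psi(x')$. Given $x'$, take $x$ on the bisector of $y,y'$, farther from them than $x'$ is from either. Moving $x$ slightly to the side of $y$ gives $x\succ x'$, and moving it to the other side gives $x'\succ x$. Hence $\psi(x)=\psi(x')$. One distant $x$ serves any two given points $x'$, so $\psi$ is constant.
\end{proof}

\subsection{Takeaway}

Cycle consistency and synchronization leave many maps between one pair of distributions. Imposed on a stable rule that respects subpopulations and isometries, they leave only the $W_p$ maps, and equivariance under target shifts leaves only the Brenier map. These are statements about exact population rules. They explain why the quadratic action is the right one to use under these requirements, but they do not address finite samples or the convergence of training.

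\appendix
\section{Proofs}\label{app}

We repeatedly use the following fact: if a weak limit charges an open set, then so do all sufficiently late terms of the sequence.

\subsection{Proof of Lemma~\ref{lem:coh}}

\begin{proof}
(a) Closedness follows from the definition. Axioms (I) and (Y) give invariance under isometries and interpolation. By (S), every selected plan is a limit of selected plans with absolutely continuous targets. The swaps of these plans are selected by (C).

(b) Approximate the plan by measures $\sum_iw_i\delta_{z_i}$ supported on finitely many points of its support. Choose a selected plan $\pi$ charging every $B(z_i,\eps)$. By (R), the plan $\sum_iw_i\,\pi(\cdot\mid B(z_i,\eps))$ is selected. The given plan is therefore a limit of selected plans with uniformly bounded supports, and (S) identifies it.

(c) Let $\mu,\nu$ be the two empirical measures. Mollify $\mu$ and take a limit point of the selected plans. It couples $\mu$ and $\nu$ and has coherent support. By Birkhoff's theorem on doubly stochastic matrices, this support contains a perfect matching.

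(d) First let $F\subset\R^d\times Y$ be finite, nonempty, and coherent, and let $x\in\R^d$. By (R), some selected plan $\pi_{\mu,\nu}$ charges each $B(z,\eps)$, $z\in F$, and is concentrated on their union. Let $\rho$ be uniform on $B(x,\eps)$. By (S), for small $\eta>0$, the plan $\pi_{(1-\eta)\mu+\eta\rho,\nu}$ still charges these balls. It also charges $B(x,\eps)\times B(y,\eps)$ for some $y\in Y$. One value of $y$ occurs along a sequence $\eps\downarrow0$, so $F\cup\{(x,y)\}$ is coherent.

The same holds for infinite $F$. Otherwise each $y\in Y$ would fail on some finite subset, and the union of these subsets would have no extension. Add the points of a countable dense set one at a time, and take the closure to obtain a diagram.

If $D_y\cap D_{y'}$ had positive measure for $y\ne y'$, it would support some $\rho\in\Pac$. By (b), $\rho\otimes\frac12(\delta_y+\delta_{y'})$ would be selected, although it is not induced by a map.
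\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}

\begin{proof}
Suppose that $x\succ x'\succ x''$ and $x''\succeq x$. Extend $\{(x'',y),(x,y')\}$ to a diagram over $\{y,y'\}$. The point $x'$ lies in one of its two cells, so $x'\succeq x$ or $x''\succeq x'$. Both are excluded. This proves transitivity.

For fixed $y\ne y'$, define the open set
\[
W:=\bigcup_D\,(\R^d\setminus D_{y'})\times(\R^d\setminus D_y),
\]
where $D$ ranges over diagrams over $\{y,y'\}$. This set cannot contain both $(x,x')$ and $(x',x)$. If it did, two small disjoint balls of equal radius around $x,x'$ would be assigned to $y,y'$ in opposite orders by two diagrams. Lemma~\ref{lem:coh}(b) would give two different selected plans with the same marginals.

For open rational balls $B,B'$, let $O_{B,B'}$ consist of the pairs $(y,y')$, $y\ne y'$, for which some selected plan charges both $B\times\{y\}$ and $B'\times\{y'\}$. We record three facts.
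\begin{enumerate}[label=(\roman*)]
\item The set $O_{B,B'}$ is open. Restrict the plan to these two atoms by (R), move the atoms, and apply (S).
\item If $(y,y')\in O_{B,B'}$, then $W$ meets $B\times B'$. Extend the support of the restricted plan to a diagram, and use that its cells overlap in a null set.
\item If $x\in B$, $x'\in B'$, and $x\succeq x'$, then $(y,y')\in\overline{O_{B,B'}}$. Take a selected plan witnessing coherence, approximate its target by finitely supported measures, and apply (S).
\end{enumerate}

Call $(y,y')$ \emph{generic} if it lies on the boundary of no $O_{B,B'}$. Generic pairs are dense by Baire's theorem. For a generic pair, $(x,x')\in W$ implies $x\succ x'$. Indeed, choose $B\times B'\subset W$ containing $(x,x')$. If $x'\succeq x$, then (iii) and genericity give $(y,y')\in O_{B',B}$. By (ii), $W$ would meet $B'\times B$, which is impossible.

Finally, let $x\succeq x'$ for arbitrary $y\ne y'$, and take small rational balls $B\ni x$ and $B'\ni x'$. By (i) and (iii), $O_{B,B'}$ contains generic pairs arbitrarily close to $(y,y')$. For each of them, (ii) provides a strictly ordered pair in $B\times B'$.
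\end{proof}

\end{document}
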